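# A short proof of the asymptotic equivalence of spectral density and regression estimation

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62B15, 62G20, 62M15.

*Key words and phrases.* Spectral density, Le Cam distance, Gaussian regression, beta–gamma algebra, Haar coefficients.

**Abstract.** Golubev and Nussbaum showed that a stationary Gaussian sample with a smooth spectral density $f$ is asymptotically equivalent to a Gaussian regression with signal $\log f$. We give an elementary proof that needs neither a local limit theorem in growing dimension nor the Hungarian construction. Its main step is an entropy computation for two gamma variables. The argument extends to all Sobolev balls of smoothness greater than $1/2$.

## 1 Introduction and main results

Suppose that $n$ consecutive values $\mathbf y=(y(1),\dots,y(n))$ of a real, centered, stationary Gaussian sequence are available for inference about its spectral density $f$. Their law is $\mathcal N(0,B_f)$, where

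$$(B_f)_{jk}=B_f[k-j],\qquad B_f[l]=\int_{-\pi}^{\pi}e^{\mathrm il\lambda}f(\lambda)\,d\lambda .$$

The eigenvectors of $B_f$ depend on $f$, which makes the model awkward. Whittle's approximation removes this dependence by passing to the law $\mathcal N(0,\tilde B_f)$ with

$$(\tilde B_f)_{jk}=\frac{2\pi}{n}\sum_{s=1}^n e^{\mathrm i(k-j)\lambda_s}f(\lambda_s),\qquad \lambda_s=\frac{\pi(2s-n-1)}{n}.$$

We write $\mathcal E^n$ for the original experiment and $\tilde{\mathcal E}^n$ for this periodic one. The parameter set is the class $\Sigma_\beta$ of even, continuous, $2\pi$-periodic functions with

$$0<m\le f\le M,\qquad \sum_{k\ge1}k^{2\beta}B_f^2[k]\le Q .$$

For experiments $\mathcal E=(P_f)$ and $\mathcal F=(P'_f)$, the deficiency $\delta(\mathcal E,\mathcal F)$ is the infimum of $\sup_f \mathrm{TV}(TP_f,P'_f)$ over Markov kernels $T$, where TV is the total variation distance. It bounds the increase in risk for every loss with values in $[0,1]$. Le Cam's distance $\Delta$ is the larger of the two deficiencies. We write $\mathcal E^n\approx\mathcal F^n$ if $\Delta(\mathcal E^n,\mathcal F^n)\to0$. This relation persists on arbitrary subsets $\Sigma^n$ of the parameter set.

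Golubev and Nussbaum (1998) compare $\mathcal E^n$ with regression in two steps, through $\tilde{\mathcal E}^n$. They treat the first step locally and indicate its globalization in a remark. A full global proof, using upper and lower informativity brackets and approximate sample splitting, is the subject of Golubev, Nussbaum and Zhou (2010). For the second step, the 1998 paper uses a local limit theorem in growing dimension when $\beta>1$. For Hölder classes with $\beta>1/2$ it appeals to Grama and Nussbaum (1998), and hence to the Hungarian construction. Butucea, Meister and Rohde (2024) found another route, which covers locally stationary processes and rests on a high-dimensional Edgeworth expansion. We keep the two steps and prove each directly.

**Theorem 1** *If $\beta>1/2$, then $\mathcal E^n\approx\tilde{\mathcal E}^n$.*

**Remark 1** The local comparison in the proof, by a linear map and a Frobenius norm bound, follows the 1998 and 2010 papers. To globalize it we add noise to a pilot estimator, which makes the estimator almost independent of the data. This device is due to Butucea, Meister and Rohde (2024, Section 2.2), and the patching of local approximations goes back to Le Cam (1986). What shortens the proof here is that a consistent pilot of *fixed* dimension suffices.

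Now let $N=N_n$, and let $\Lambda_N$ be either of the symmetric grids $\{2\pi s/N\}$ and $\{(2s+1)\pi/N\}$, taken modulo $2\pi$. With independent standard normal $\xi_\lambda$ and a Wiener process $W$, define three experiments:

$$
\begin{aligned}
\mathcal R^n:&\quad Y_\lambda=\log f(\lambda)+\sqrt{N/n}\;\xi_\lambda, &&\lambda\in\Lambda_N\cap[0,\pi],\\
\tilde{\mathcal R}^n:&\quad \tilde Y_\lambda=f(\lambda)+\sqrt{N/n}\;f(\lambda)\xi_\lambda, &&\lambda\in\Lambda_N\cap(0,\pi],\\
\mathcal W^n:&\quad dY(\lambda)=\log f(\lambda)\,d\lambda+\sqrt{2\pi/n}\;dW(\lambda), &&\lambda\in[0,\pi].
\end{aligned}
$$

**Theorem 2** *If $\beta>1/2$, then $\tilde{\mathcal E}^n\approx\mathcal W^n$.*

**Theorem 3** *If $\beta>1/2$ and $n/N_n^{2\beta}\to0$, then $\mathcal E^n\approx\tilde{\mathcal E}^n\approx\mathcal R^n$. If also $N_n^2/n\to0$, these experiments are asymptotically equivalent to $\tilde{\mathcal R}^n$.*

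**Remark 2** These statements contain Theorems 1–4 and Remark 1 of Golubev and Nussbaum (1998). Their Theorem 4 does not specify $N_n$, and our condition is the weakest possible on $\Sigma_\beta$. Indeed, perturbing a constant density by $cN^{-\beta}(\cos N\lambda\mp1)$ changes nothing on $\Lambda_N$, while the two laws in $\mathcal W^n$ merge only if $n/N^{2\beta}\to0$.

Their regression results assume either $\beta>1$ or a Hölder condition of order greater than $1/2$. In both cases

$$|f(x)-f(x')|\le C|x-x'|^{1/2}.\tag{1}$$

Sections 2–4 give a complete proof for classes satisfying (1). The appendix is needed only to remove (1), and so goes beyond their result. We have not found Theorem 2 in this generality in the literature. Theorem 1.2 of Golubev, Nussbaum and Zhou (2010) also requires a bound in the Besov space $B^\beta_{6,6}$. Its proof is in the thesis of Zhou (2004), which we have not consulted.

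**Remark 3** Theorem 2 is proved by merging neighboring observations along a dyadic tree, as Carter (2002) and Brown, Carter, Low and Zhang (2004) do for counts. Carter (2007) gives explicit kernels for variance functions of Hölder smoothness greater than 1. Our merging step, Lemma 2, uses an exact algebraic identity in place of a quantile coupling, and its error can be written in closed form.

Throughout, fix $b$ with $1/2<b<\min(\beta,1)$. Constants $C$ do not depend on $n$ or $f$. For a periodic function $g$ with Fourier coefficients $c_k(g)$, put

$$\|g\|_b^2=\sum_k(1+|k|)^{2b}|c_k(g)|^2,$$

so that $\sup|g|\le C\|g\|_b$. The norm of $L_2[0,\pi]$ is $\|\cdot\|$. The Kullback–Leibler divergence is $K$, and we use Pinsker's inequality $\mathrm{TV}^2\le K/2$ without comment.

We set $\theta=\log f$. Composition with a smooth function maps a uniformly bounded subset of a Sobolev ball of positive order into a Sobolev ball of the same order (Bahouri, Chemin and Danchin (2011), Theorem 2.87, applied after a smooth cutoff). Since $\log$ is smooth near $[m,M]$, we have $\|\theta\|_\beta\le C$ on $\Sigma_\beta$.

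## 2 The periodic Gaussian experiment

**Lemma 1** *For each $g\in\Sigma_\beta$ there is an invertible matrix $A_g$ such that, for all $f\in\Sigma_\beta$,*

$$\mathrm{TV}\big(\mathcal N(0,A_gB_fA_g^\top),\,\mathcal N(0,\tilde B_f)\big)\le C\|f-g\|_b .$$

**Proof.** Let $h$ be even and real with $\|h\|_b<\infty$. By Parseval's identity, the eigenvalues of $B_h$ and $\tilde B_h$ lie in $[2\pi\min h,\,2\pi\max h]$. Inserting the Fourier series of $h$ shows that the entries of $\tilde B_h-B_h$ at lag $l$ equal $\sum_{p\ne0}(-1)^{p(n+1)}B_h[l+np]$. For $p\neq0$ we have $|l+np|\ge|p|(n-|l|)$. The Cauchy–Schwarz inequality therefore bounds the Frobenius norm:

$$\|\tilde B_h-B_h\|_F^2\le C\sum_{|l|<n}(n-|l|)^{1-2b}\sum_{p\ne0}|l+np|^{2b}B_h^2[l+np]\le C\|h\|_b^2 .\tag{2}$$

Put $H=B_g^{-1/2}\tilde B_gB_g^{-1/2}$ and $A=A_g=B_g^{1/2}H^{1/2}B_g^{-1/2}$. Then $AB_gA^\top=\tilde B_g$, and $A$ and $A^{-1}$ have bounded operator norms. From $|\sqrt x-1|\le|x-1|$ and (2) we get $\|A-I\|_F\le C\|H-I\|_F\le C$. With $h=f-g$,

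$$AB_fA^\top-\tilde B_f=(A-I)B_hA^\top+B_h(A-I)^\top+(B_h-\tilde B_h),$$

and each term has Frobenius norm at most $C\|h\|_b$.

The eigenvalues $x_j$ of $\tilde B_f^{-1/2}AB_fA^\top\tilde B_f^{-1/2}$ are bounded away from zero. Hence the divergence between the two laws is

$$\tfrac12\sum_j(x_j-1-\log x_j)\le C\sum_j(x_j-1)^2\le C\|h\|_b^2 .\qquad\blacksquare$$

**Proof of Theorem 1.** Fix $\varepsilon>0$. Write $v(f)=(B_f[0],\dots,B_f[L])$, and let $|\cdot|$ be the maximum norm. Since $b<\beta$, we can fix $L$ and $r>0$ so that, on $\Sigma_\beta$, the inequality $|v(f)-v(g)|\le3r$ implies $\|f-g\|_b\le\varepsilon$. Choose a finite subset of $\Sigma_\beta$ whose image is an $r$-net of $v(\Sigma_\beta)$. For $x\in\mathbf R^{L+1}$, let $g(x)$ be the first member of this subset whose image is nearest to $x$. Then

$$|x-v(f)|\le r\quad\Longrightarrow\quad\|g(x)-f\|_b\le\varepsilon .\tag{3}$$

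Let $\hat v_k=(n-k)^{-1}\sum_{t\le n-k}y(t)y(t+k)$ for $0\le k\le L$. In both experiments $\hat v_k$ has variance $O(1/n)$, because the covariance matrices have bounded operator norms. Its bias is zero in $\mathcal E^n$, and is $O(n^{-1/2})$ in $\tilde{\mathcal E}^n$ by (2).

Draw $U$ uniformly from $[-r,r]^{L+1}$, independently of the data, and use the kernel

$$\mathbf y\mapsto A_{g(\hat v+U)}\,\mathbf y .$$

Conditioning on $\mathbf y$ shows that the laws of $(\mathbf y,\hat v+U)$ and $(\mathbf y,v(f)+U)$ differ in total variation by at most $(L+1)\mathbf E|\hat v-v(f)|/(2r)$. This tends to zero uniformly in $f$.

The second pair has independent components. Conditionally on $U$, Lemma 1 and (3) show that the law of $A_{g(v(f)+U)}\mathbf y$ is within $C\varepsilon$ of $\mathcal N(0,\tilde B_f)$. Thus $\limsup\delta(\mathcal E^n,\tilde{\mathcal E}^n)\le C\varepsilon$, with $C$ independent of $\varepsilon$. The same argument with $A_g^{-1}$ bounds the other deficiency. ∎

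## 3 The gamma experiment

We write $G_a$ for a gamma variable with shape $a$ and scale 1. Recall that for independent $G_a$ and $G_c$, the sum $G_a+G_c$ and the ratio $G_a/(G_a+G_c)$ are independent, with laws $\mathrm{Gamma}(a+c)$ and $\mathrm{Beta}(a,c)$.

The next lemma exchanges two gamma observations for one gamma and one normal observation. The auxiliary variables $\rho$ and $V$ have known laws, so they can be generated or discarded freely.

**Lemma 2** *Let $a\ge1$, $u\in\mathbf R$ and $|d|\le1$. Let $P_d$ and $P_d'$ be the laws of the following triples, each with independent components, where $\xi\sim\mathcal N(0,1)$:*

$$(X_1,X_2,\rho)=\big(e^{u+d}G_a,\;e^{u-d}G'_a,\;\sqrt{2G_{a+1/2}}\big),\qquad (S,Z,V)=\big(e^uG_{2a},\;\sqrt{2a}\,d+\xi,\;G_a\big).$$

*Let $T$ be the bijection given by*

$$S=X_1+X_2,\qquad Z=\rho R,\qquad V=\tfrac12\rho^2(1-R^2),\qquad\text{where } R=\frac{X_1-X_2}{X_1+X_2}.$$

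*Then $K(TP_d,P'_d)\le2d^2+ad^4$.*

**Proof.** First let $d=0$. Then $R$ is independent of $S$, with density proportional to $(1-x^2)^{a-1}$. So $R$ is symmetric and $R^2\sim\mathrm{Beta}(1/2,a)$. It follows that $Z^2/2$ and $V$ are independent gamma variables with shapes $1/2$ and $a$, and that $Z$ has an independent symmetric sign. Hence $TP_0=P'_0$.

For general $d$,

$$\log\frac{dP_d}{dP_0}=e^{-u}\big[(1-e^{-d})X_1+(1-e^{d})X_2\big],\qquad \log\frac{dP'_d}{dP'_0}=\sqrt{2a}\,dZ-ad^2 .$$

Taking the expectation of the difference under $P_d$ gives

$$K(TP_d,P'_d)=2a(\cosh d-1)+ad^2-\sqrt{2a}\;\mathbf E\rho\cdot d\,\mathbf ER .\tag{4}$$

By log-convexity of $\Gamma$, we have $\mathbf E\rho=\sqrt2\,\Gamma(a+1)/\Gamma(a+\frac12)\ge\sqrt{2a}$. Moreover $R=\tanh(d+\eta)$, where $\eta=\frac12\log(G_a/G'_a)$ is symmetric and $\mathbf E\eta^2=\frac12\sum_{k\ge0}(a+k)^{-2}\le1/a$. Since $\tanh'x\ge\max(0,1-x^2)$,

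$$d\,\mathbf ER=d^2\int_0^1\mathbf E\tanh'(sd+\eta)\,ds\ge d^2\max\Big(0,\;1-\frac{d^2}3-\frac1a\Big).$$

Thus (4) is at most $2a(\cosh d-1-d^2/2)+\frac23ad^4+2d^2\le ad^4+2d^2$. ∎

Consider a partition of $[0,\pi]$ into intervals $I$, put $a_I=n|I|/(2\pi)$, and let $t$ be a step function with values $t_I$. Define the product laws

$$\mathbf G_t=\bigotimes_I\mathcal L\big(e^{t_I}G_{a_I}\big),\qquad \mathbf N_t=\bigotimes_I\mathcal N(t_I,1/a_I).$$

The dyadic partition of level $j$ has $2^j$ equal cells, each with $a_I=a_j=n2^{-j-1}$. For any integrable $t$, let $t_j$ be the step function of its averages over these cells. On the left and right halves of the $k$th cell, $t_{j+1}-t_j$ takes opposite values $d_{jk}(t)$ and $-d_{jk}(t)$.

**Lemma 3** *Let $0\le i\le J$ and $a_J\ge1$. There are Markov kernels, independent of $t$, that carry $\mathbf G_{t_J}$ to $\mathbf N_{t_J}$ and back with total variation error at most*

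$$e_i(t)=\frac{C2^i}{\sqrt n}+\sum_{j=i}^{J-1}\Big(\sum_k \big[d_{jk}^2(t)+a_jd_{jk}^4(t)\big]\Big)^{1/2}.$$

**Proof.** We use induction on $J$. For $J=i$, apply the bijection $X\mapsto\log(X/a)$, with $a=a_i$, in each cell. The density of $\log(G_a/a)$ is $a^a\exp(ax-ae^x)/\Gamma(a)$. By Stirling's formula,

$$K\big(\mathcal N(0,1/a),\mathcal L(\log(G_a/a))\big)=\log\frac{\Gamma(a)e^a}{\sqrt{2\pi}\,a^{a-1/2}}+a\big(e^{1/(2a)}-1\big)-\frac12\le\frac Ca .$$

The total divergence is at most $C2^i/a_i$, which gives the first term.

To pass from level $j$ to level $j+1$, put $\mathbf D_j=\bigotimes_k\mathcal N(d_{jk}(t),1/a_j)$. Half-sums and half-differences of neighbors map $\mathbf N_{t_{j+1}}$ bijectively onto $\mathbf N_{t_j}\otimes\mathbf D_j$. Lemma 2, applied to each pair of neighbors with $2a=a_j$, carries $\mathbf G_{t_{j+1}}$ to $\mathbf G_{t_j}\otimes\mathbf D_j$ and back. The error is at most the $j$th term of the sum. (If some $|d_{jk}(t)|>1$, that term exceeds 1 and the bound is trivial.) Now apply the induction hypothesis to the first factor. ∎

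It remains to control discretization. For any $N$ equidistant points $x_s$ on the circle,

$$\frac1N\sum_s|g(x_s)|^2\le\sum_{l=1}^N\Big(\sum_{k\equiv l\ (\mathrm{mod}\ N)}|c_k(g)|\Big)^2\le C\sum_k\big(1+|k/N|^{2b}\big)|c_k(g)|^2,\tag{5}$$

by the discrete Parseval identity and the Cauchy–Schwarz inequality. Let $\theta^*$ be the step function equal to $\theta(\lambda_s)$ on the cell $[\lambda_s-\pi/n,\lambda_s+\pi/n]\cap[0,\pi]$, for each $\lambda_s\ge0$.

**Lemma 4** *Uniformly over $\Sigma_\beta$,*

$$\|\theta-\theta^*\|^2\le Cn^{-2b},\qquad \sum_kd_{jk}^2(\theta)\le C2^{j(1-2b)},\qquad \|\theta-\theta_j\|^2\le C2^{-2bj}.$$

**Proof.** The function $g_u=\theta(\cdot+u)-\theta$ satisfies $|c_k(g_u)|\le\min(2,|ku|)\,|c_k(\theta)|$. For $|u|\le\pi/n$, inequality (5) gives $\sum_sg_u^2(\lambda_s)\le Cn^{1-2b}$. Integration over $u$ proves the first bound.

For $u=\pi2^{-j-1}$, the number $-2d_{jk}(\theta)$ is the average of $g_u$ over the left half of the $k$th cell. Hence $\sum_kd^2_{jk}(\theta)\le\|g_u\|^2/u\le Cu^{2b-1}$. The third bound follows from $\|\theta-\theta_j\|^2=\pi\sum_{l\ge j}2^{-l}\sum_kd^2_{lk}(\theta)$. ∎

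**Proof of Theorem 2 under (1).** The matrix $\tilde B_f$ is diagonal in the real Fourier basis. Its eigenvalue $2\pi f(\lambda_s)$ occurs twice for each $\lambda_s>0$, and once for $\lambda_s=0$ if $n$ is odd. The sums of squared coordinates at each frequency, divided by $4\pi$, are sufficient and have law $\mathbf G_{\theta^*}$. So $\tilde{\mathcal E}^n$ is equivalent to $(\mathbf G_{\theta^*})$.

Choose $J$ with $2\le a_J<4$. Refining the partition in $\mathbf G_t$ gives an equivalent experiment, since the sums over the original cells are sufficient. On a common partition, for uniformly bounded $t$ and $t'$,

$$K(\mathbf G_t,\mathbf G_{t'})=\sum_Ia_I\big(e^{t_I-t'_I}-1-(t_I-t'_I)\big)\le Cn\|t-t'\|^2 .$$

Likewise, replacing the drift $\theta$ in $\mathcal W^n$ by $\theta_J$ costs a divergence of $n\|\theta-\theta_J\|^2/(4\pi)$. After this replacement the cell averages are sufficient and have law $\mathbf N_{\theta_J}$. Since $b>1/2$, Lemma 4 yields

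$$\tilde{\mathcal E}^n\approx(\mathbf G_{\theta_J}),\qquad \mathcal W^n\approx(\mathbf N_{\theta_J}).\tag{6}$$

Only now do we use (1). It gives $a_jd^2_{jk}(\theta)\le Cn4^{-j}$, so by Lemma 4

$$e_i(\theta)\le C\big[2^in^{-1/2}+2^{i(1/2-b)}\big(1+2^{-i}n^{1/2}\big)\big].$$

For $2^i\asymp n^{2/(3+2b)}$ this is $O(n^{-(2b-1)/(6+4b)})$. Lemma 3 completes the proof. ∎

## 4 The regression models

We first show that the conventions at the endpoints do not matter.

**Lemma 5** *Let $n/N^{2\beta}\to0$, and consider the observations $Y_\lambda$ of $\mathcal R^n$ with $0<\lambda<\pi$. Adjoining independent observations $\mathcal N(\theta(x),\sigma^2)$, with known $\sigma^2\ge N/n$, at any of the points $x\in\Lambda_N\cap\{0,\pi\}$ gives an asymptotically equivalent experiment.*

**Proof.** Put $L=\lceil n^{1/(2\beta)}\rceil=o(N)$ and

$$D(\lambda)=\frac1N\Big(\sum_{|k|<L}e^{\mathrm ik\lambda}+\cos L\lambda\Big),$$

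so that $D(0)=2L/N$ and $D(\pi)=0$. Let $n$ be so large that $2L<N$. For a grid point $x$, the sum $\sum_{\lambda\in\Lambda_N}D(\lambda-x)e^{\mathrm ik(\lambda-x)}$ equals 1 for $|k|<L$ and lies in $[0,1]$ for all $k$. Together with Parseval's identity this gives

$$\Big|\sum_{\lambda\in\Lambda_N}D(\lambda-x)\theta(\lambda)-\theta(x)\Big|\le\sum_{|k|\ge L}|c_k(\theta)|\le CL^{1/2-\beta},\qquad\sum_{\lambda\in\Lambda_N}D^2(\lambda-x)\le\frac{2L}N .$$

Since $\theta$ is even, at an endpoint $x$ the estimator

$$\hat\theta(x)=\frac2{1-D(0)}\sum_{0<\lambda<\pi}D(\lambda-x)Y_\lambda$$

has mean squared error at most $C(L^{1-2\beta}+L/n)\le CL/n$. Simulate each extra observation from $\mathcal N(\hat\theta(x),\sigma^2)$. The divergence between the resulting joint law and the true one is at most $CL/(n\sigma^2)\le CL/N\to0$. ∎

**Proof of Theorem 3.** By Theorems 1 and 2, the first assertion follows once we show $\mathcal R^n\approx\mathcal W^n$. We use trigonometric approximation, as in Rohde (2004). By Lemma 5 we may double the variances in $\mathcal R^n$ at $0$ and $\pi$, whenever these are grid points.

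Let $p$ be the Fourier sum of $\theta$ over $|k|<N/2$. By (5) and $\|\theta\|_\beta\le C$,

$$\|\theta-p\|^2+\frac1N\sum_{\lambda\in\Lambda_N}(\theta-p)^2(\lambda)\le CN^{-2\beta}.$$

So replacing $\theta$ by $p$ in either experiment costs a divergence of at most $CnN^{-2\beta}\to0$. We are left with two Gaussian linear models, indexed by the even trigonometric polynomials of degree less than $N/2$. Their information forms coincide:

$$\frac n{2N}\sum_{\lambda\in\Lambda_N}p^2(\lambda)=\frac n{2\pi}\int_0^\pi p^2(\lambda)\,d\lambda .$$

The weighted least squares estimators in the two models are therefore sufficient statistics with the same law. Hence $\mathcal R^n\approx\mathcal W^n$.

For the second assertion, return to $\mathcal R^n$ and delete any observation at $0$, again by Lemma 5. With $\varepsilon^2=N/n$ we have $e^{Y_\lambda}=f(\lambda)e^{\varepsilon\xi_\lambda}$ and $\tilde Y_\lambda=f(\lambda)(1+\varepsilon\xi_\lambda)$. The lognormal and normal densities give

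$$K\big(\mathcal L(e^{Y_\lambda}),\mathcal L(\tilde Y_\lambda)\big)=\frac{e^{2\varepsilon^2}-2e^{\varepsilon^2/2}+1}{2\varepsilon^2}-\frac12=O(\varepsilon^2).$$

The sum over the grid is $O(N^2/n)\to0$. ∎

## 5 Appendix

We prove Theorem 2 without (1), which also gives Theorem 3 in full generality. By (6), it suffices to show $(\mathbf G_{\theta_J})\approx(\mathbf N_{\theta_J})$. Condition (1) served only to bound the fourth powers in Lemma 3. We now make them small by subtracting a soft thresholding estimator (Donoho (1995)), using the two-stage sample splitting of Nussbaum (1996).

Let $\mathcal G$ and $\mathcal H$ be the experiments $(\mathbf G_{\theta_J})$ and $(\mathbf N_{\theta_J})$ with $n$ replaced by $n/2$ and $J$ unchanged. Each cell then has $a=a_J/2\in[1,2)$. By sufficiency, the original experiments are equivalent to $\mathcal G\otimes\mathcal G$ and $\mathcal H\otimes\mathcal H$. Exchanging one factor at a time, we need only prove

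$$\mathcal F\otimes\mathcal G\approx\mathcal F\otimes\mathcal H\qquad\text{for }\mathcal F\in\{\mathcal G,\mathcal H\}.\tag{7}$$

Take logarithms of the gamma data. Then $\mathcal G$ and $\mathcal H$ are both location models, and $\mathcal F$ supplies a step function $w=\theta_J+\zeta$ with independent, identically distributed errors in the cells.

Let $j<J$ and $q=2^{J-j}$. The variable $q\,d_{jk}(\zeta)$ is a sum of $q/2$ independent differences of two errors. Each difference has moment generating function $\Gamma(a+s)\Gamma(a-s)/\Gamma^2(a)$ or $e^{s^2/a}$, and both are at most $e^{Cs^2}$ for $|s|\le1/2$. Therefore $\mathbf E\exp(\pm\sqrt q\,d_{jk}(\zeta)/2)\le C$. By Markov's inequality and a union bound, with probability at least $1-C/n$,

$$|d_{jk}(w)-d_{jk}(\theta)|\le\tau_j:=4\cdot2^{(j-J)/2}\log n\qquad\text{for all }j<J\text{ and all }k.\tag{8}$$

Let $\hat\theta$ be the step function of level $J$ and mean zero for which $d_{jk}(\hat\theta)$ is the point of $[d_{jk}(w)-\tau_j,\,d_{jk}(w)+\tau_j]$ nearest to zero. On the event (8), the residual $t=\theta_J-\hat\theta$ satisfies

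$$|d_{jk}(t)|\le\min\big(|d_{jk}(\theta)|,\,2\tau_j\big).$$

Since $a_j\tau_j^2\le C\log^2n$, Lemma 4 gives

$$e_i(t)\le C\big(2^in^{-1/2}+2^{i(1/2-b)}\log n\big),$$

which tends to zero for $2^i\asymp n^{1/4}$.

Now keep the data of $\mathcal F$. Subtract $\hat\theta$ from the data of the second factor, apply the kernel of Lemma 3 with $n/2$ in place of $n$, and add $\hat\theta$ back. The second factor is independent of $\hat\theta$. Conditionally on the first factor, the error in either direction is therefore at most $Ce_i(t)$ on the event (8), and the complement of that event contributes at most $C/n$. This proves (7). ∎

## References

[1] Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer, Heidelberg.

[2] Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32**, 2074–2097.

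[3] Butucea, C., Meister, A. and Rohde, A. (2024). Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise. arXiv:2410.05751.

[4] Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* **30**, 708–730.

[5] Carter, A. V. (2007). Asymptotic approximation of nonparametric regression experiments with unknown variances. *Ann. Statist.* **35**, 1644–1673.

[6] Donoho, D. L. (1995). De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* **41**, 613–627.

[7] Golubev, G. and Nussbaum, M. (1998). Asymptotic equivalence of spectral density and regression estimation. Preprint, Weierstrass Institute, Berlin.

[8] Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010). Asymptotic equivalence of spectral density estimation and Gaussian white noise. *Ann. Statist.* **38**, 181–214.

[9] Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. *Probab. Theory Related Fields* **111**, 167–214.

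[10] Le Cam, L. (1986). *Asymptotic Methods in Statistical Decision Theory.* Springer, New York.

[11] Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24**, 2399–2430.

[12] Rohde, A. (2004). On the asymptotic equivalence and rate of convergence of nonparametric regression and Gaussian white noise. *Statist. Decisions* **22**, 235–243.

[13] Zhou, H. H. (2004). *Minimax Estimation with Thresholding and Asymptotic Equivalence for Gaussian Variance Regression.* Ph.D. thesis, Cornell University.
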